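\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\DTC}{\mathrm{DTC}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}

\begin{document}
\title{Noise bounds for low-sensitivity queries at large $\eps$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the noise needed to answer $k$ arbitrary queries of sensitivity one with $\eps$-differential privacy, on databases of size $n$ over a universe of size $d$. De~\cite{De12} determined this noise for $\eps\le1$. For larger $\eps$ he proved the lower bound $\Omega(\min\{k/\eps,\,de^{-5\eps}/\eps\})$ when $n$ is large enough, whereas the standard mechanisms add noise $O(h)$ with $h=\min\{n,k/\eps,de^{-\eps}\}$. We remove this exponential gap.
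\begin{itemize}
\item Once $h$ exceeds an absolute constant, the noise must be
\[
\Omega\Big(\sqrt h+h\min\Big\{1,\frac{1+\ln(de^{-\eps}/h)}{\eps}\Big\}\Big).
\]
\item Whenever $h=k/\eps$, a new mechanism matches this bound up to a constant. It improves on the standard mechanisms by a factor as large as $\Theta(\eps)$.
\item When $n,k\ge d\ge\eps^2e^\eps$, the noise must be $\Omega(de^{-\eps}/\ln^3(2\eps))$, so the noisy histogram is nearly optimal. The volume argument behind the earlier bound provably cannot give this.
\end{itemize}
\end{abstract}

\section{Introduction}
A curator who holds a confidential database can answer a vector of low-sensitivity queries privately in two standard ways. One is to perturb the answers. The other is to perturb the database and evaluate the queries on the result. This paper asks whether a curator can do better on a worst-case query.

Hardt and Talwar~\cite{HT10} proved lower bounds for counting queries by a volume argument. De~\cite{De12} combined that argument with a construction of McGregor {\it et al.}~\cite{MMPRTV10}. His main theorem shows that for non-linear queries and $\eps\le1$, the better of the two standard methods is optimal up to a constant. The theorem also covers $\eps>1$, where it can be off by a factor exponential in $\eps$. This is the one range in which its order of magnitude can be improved, and we know of no improvement there. Later work on large $\eps$, such as the staircase mechanisms of Geng and Viswanath~\cite{GV}, optimizes the noise for one or two queries without reference to the universe size. The recent optimal mechanism of Fitzsimons~\cite{Fit26} is for counting queries.

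We use the model of~\cite{De12}. A database is a histogram $x\in\Z_{\ge0}^d$ with $\|x\|_1\le n$. A query of arity $k$ is a map $F$ from databases to $\R^k$, each coordinate of which is $1$-Lipschitz for the $\ell_1$ distance. A real $1$-Lipschitz function $f$ on any subset of $\Z^d$ has the $1$-Lipschitz extension $x\mapsto\inf_{x'}(f(x')+\|x-x'\|_1)$. We may therefore specify a query on a subset of the databases, and regard every query as defined on $\Z^d$.

\begin{definition}
A mechanism $M$ is $\eps$-differentially private~\cite{DMNS06} if $\Pr[M(x)\in S]\le e^\eps\Pr[M(x')\in S]$ for all measurable $S$ and all databases with $\|x-x'\|_1\le1$. It answers $F$ with noise $R$ if $\Pr[\|M(x)-F(x)\|_\infty\le R]\ge0.99$ for every database $x$. We write $\Err=\Err(n,d,k,\eps)$ for the supremum, over queries $F$ of arity $k$, of the infimum noise with which an $\eps$-differentially private mechanism answers $F$.
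\end{definition}

The definition in~\cite{De12} has $2^\eps$ in place of $e^\eps$, which only rescales $\eps$. In our units, Theorem~2.2 there states that for $\eps\ge1$,
\begin{equation}\label{eq:de}
\Err=\Omega\big(\min\{k/\eps,\;de^{-5\eps}/\eps\}\big),
\end{equation}
provided $n$ is at least the minimum on the right. Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences, and
\[
w=de^{-\eps},\qquad h=\min\{n,\;k/\eps,\;w\},\qquad
U=\sqrt h+h\min\Big\{1,\frac{\ln(ew/h)}{\eps}\Big\}.
\]

The standard mechanisms give $\Err\le Ch$ for $\eps\ge1$. Returning $F(0)$ has error at most $n$. Adding noise of density proportional to $e^{-\eps\|y\|_\infty}$ has expected error $k/\eps$~\cite{HT10,SU16}. Adding two-sided geometric noise~\cite{GRS12} to each entry of $x$ before evaluating $F$ has expected error at most $d/\sinh\eps\le3w$. Markov's inequality turns the last two into noise bounds. In particular $\Err=O(1)$ when $h<80$, and we set that case aside.

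\begin{theorem}\label{thm:main}
Let $\eps\ge1$ and $h\ge80$.
\begin{enumerate}
\item $\Err\ge cU$.
\item If $k\le\eps\min\{n,w\}$, then $\Err=\Theta(U)$.
\item If $n,k\ge d$ and $w\ge\eps^2$, then $cw/\ln^3(2\eps)\le\Err\le Cw$.
\end{enumerate}
\end{theorem}

We comment on the three parts and their proofs.
\begin{enumerate}
\item Since $U\ge h/\eps$, the exponent $5\eps$ in~\eqref{eq:de} becomes the optimal exponent $\eps$. For $n\ge k/\eps$, the linear bound $\Omega(k/\eps)$ now holds as soon as $d\ge(k/\eps)e^{(1+\gamma)\eps}$ for any fixed $\gamma>0$, where~\eqref{eq:de} needs $d=\Omega(ke^{5\eps})$. This part is a careful use of the known methods, packing~\cite{HT10,De12} and reconstruction~\cite{DN03}.

\item Suppose that $n\ge k/\eps\ge\eps^2$ and $d=(k/\eps)e^{(1+\gamma)\eps}$ with $0\le\gamma\le1$. Part~2 gives $\Err=\Theta\big((\gamma+1/\eps)\,k/\eps\big)$. So for small $\gamma$ and large $\eps$, both standard methods are suboptimal, in contrast with the case $\eps\le1$. The mechanism applies the likelihood envelope of Fitzsimons~\cite{Fit26} to bounded additive noise. Its analysis uses Austin's method~\cite{Aus18} to show that most of an $\ell_1$ ball splits into few pieces on which the query is almost constant.

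\item We show that the volume argument never certifies more than $O(1+w/\eps)$ noise, so part~3 needs a different proof. We construct a set of databases that is partitioned in $\Theta(\eps)$ different ways into large clusters of small radius. For one of these partitions, accurate answers nearly locate the database within its cluster.
\end{enumerate}

Two gaps remain. One is the factor $\ln^3(2\eps)$ in part~3. The other is a factor of at most $O(\eps)$ outside the ranges of parts~2 and~3. We make no claim of computational efficiency. Sections~\ref{sec:pack}, \ref{sec:upper} and~\ref{sec:many} prove the three parts in order, and the appendices contain the probabilistic constructions and one analytic estimate.

\section{Lower bound by packing and reconstruction}\label{sec:pack}
All our lower bounds use privacy only through the following standard fact.

\begin{claim}\label{clm:guess}
Let $X$ be uniform on a set $S$ of databases, all within distance $r$ of a database $x_0$. Let $M$ be $\eps$-differentially private, and let $\Lambda$ map each output to a list of at most $K$ databases. Then $\Pr[X\in\Lambda(M(X))]\le Ke^{\eps r}/|S|$.
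\end{claim}
\begin{proof}
By deleting elements before inserting any, we join each $x\in S$ to $x_0$ through databases in at most $r$ steps. Hence
\[
\sum_{x\in S}\Pr[x\in\Lambda(M(x))]\le e^{\eps r}\sum_{x\in S}\Pr[x\in\Lambda(M(x_0))]\le e^{\eps r}K.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:pack}
If $\eps\ge1$ and $h\ge80$, then $\Err\ge cU$.
\end{theorem}
\begin{proof}
Put $r=\lfloor h/40\rfloor\ge2$ and $q=\lfloor d/r\rfloor\ge20e^\eps w/h$. Note that $k\ge40\eps r$. Take $r$ disjoint groups of $q$ universe elements, and identify a word in $[q]^r$ with the database that has the indicated element from each group. Every such database is at distance $r$ from the empty one.

We begin with the second term of $U$. Let $g=\ln(q/(4e^\eps))\ge\ln(ew/h)$ and $\Delta=\lfloor rg/\ln q\rfloor+1$. Since $\ln q\le g+3\eps$, we have $\Delta\ge\frac r4\min\{1,g/\eps\}$. A Hamming ball of radius $\Delta-1$ has at most $2^rq^{\Delta-1}$ words. So the greedy code of distance $\Delta$ has at least $2^{-r}q^{r-\Delta+1}\ge(2e^\eps)^r$ words. Keep $\lceil(2e^\eps)^r\rceil\le2^k$ of them, and let $F$ send them to distinct points of $\{0,\Delta\}^k$. Each coordinate of $F$ is $1$-Lipschitz. A mechanism with noise below $\Delta/2$ identifies a random codeword with probability $0.99$, while Claim~\ref{clm:guess} allows at most $2^{-r}$. Thus $\Err\ge\Delta/2$.

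For the first term, use all words in $[q']^r$, where $q'=\lceil4e^\eps\rceil\le\min\{q,e^{3\eps}\}$. Let $F$ be linear with independent uniform $\pm1$ coefficients. If two words differ in at least $r/2$ positions, each coordinate of the difference of their answers is a sum of at least $r$ independent signs. By the Paley--Zygmund inequality, it has magnitude at least $\sqrt r/2$ with probability at least $3/16$. As $e^{6\eps r}(13/16)^k<1$, we can fix an $F$ that separates all such pairs by $\sqrt r/2$.

Suppose the noise is below $\sqrt r/4$, and decode to the word whose answer vector is nearest to the output. For a uniform word, this recovers at least $0.99\,r/2$ letters in expectation. Now fix a position and condition on all other letters. The $q'$ possible databases have a common neighbor, so by Claim~\ref{clm:guess} this letter is recovered with probability at most $e^\eps/q'\le1/4$. This is a contradiction, so $\Err\ge\sqrt r/4$.
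\end{proof}

\subsubsection*{A limit on the volume argument}
Theorem~2.1 of~\cite{De12} certifies noise $\eta/2$ from at least $e^{\eps\Delta}$ databases $x_1,x_2,\dots$ that are pairwise within distance $\Delta$ and whose answers are pairwise $\eta$ apart. The databases themselves are then $\eta$ apart. Move each $x_i$, $i>1$, by $\rho=\lceil\eta/2\rceil-1$ steps toward $x_1$. The points remain distinct and lie within distance $\Delta-\rho$ of $x_1$. Therefore
\[
e^{\eps\Delta}\le e^{\eps(\Delta-\rho)}\sum_{u\in\Z^d}e^{-\eps\|u\|_1}\le e^{\eps(\Delta-\rho)+4w},
\]
and $\eta\le8w/\eps+2$, however large $k$ and $n$ are.

\section{A matching upper bound for few queries}\label{sec:upper}
This section proves the following theorem.

\begin{theorem}\label{thm:upper}
If $\eps\ge1$ and $h=k/\eps\ge80$, then $\Err\le CU$.
\end{theorem}

\subsection{From leakage to privacy}
Let $\varphi(u)=\frac52\max\{1-|u|,0\}^4$. For $R>0$ let $p(y)=\prod_{i=1}^k\varphi(y_i/R)/R$, a probability density on $[-R,R]^k$. For a finite set $T\subset\R^k$ define
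\[
W(T)=\int\max_{t\in T}p(y-t)\,dy.
\]
The quantity $\ln W(T)$ is known as the maximal leakage~\cite{IWK20}. Note that $W(T)\le|T|$ and that $W$ is monotone and subadditive. Write $B(x,r)$ for the $\ell_1$ ball in $\Z^d$.

The next lemma uses the envelope of~\cite{Fit26}, which is related to the extension theorem of~\cite{BCSZ18}. Normalization doubles $\eps$ in those papers. We can afford only an additive loss, so we keep the normalizer close to one.

\begin{lemma}\label{lem:env}
If $W(F(B(x,r)))\le e^{(\eps-6)r}$ for all $x$ and all integers $r\ge1$, then an $\eps$-differentially private mechanism answers $F$ with noise $R$.
\end{lemma}
\begin{proof}
Let $f_x(y)=\max_{x'}e^{-(\eps-1)\|x-x'\|_1}p(y-F(x'))$, the maximum being over databases. Then
\[
1\le\int f_x\le1+\sum_{r\ge1}e^{-5r}<1.01.
\]
Let $M(x)$ have density proportional to $f_x$. The densities of neighbors are within a factor $1.01e^{\eps-1}\le e^\eps$. Since $f_x(y)\ge p(y-F(x))$, the error is at most $R$ with probability at least $1/1.01>0.99$.
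\end{proof}

We say that $T\subset\R^k$ has \emph{radius} at most $a$ if some $y$ satisfies $(\frac1k\sum_i(t_i-y_i)^4)^{1/4}\le a$ for all $t\in T$. Sets of small radius have small leakage, as we prove in Appendix~\ref{app:noise}.

\begin{lemma}\label{lem:noise}
Let $T$ have radius at most $a>0$. Then $\ln W(T)\le k\ln(5e(1+a/R))$. If $a\le R$, then also, for every $\alpha\ge2$,
\[
\ln W(T)\le\frac{\ln|T|}{\alpha}+C\alpha^3k\frac{a^2}{R^2}.
\]
\end{lemma}

\subsection{Lipschitz maps on product spaces}
The following lemma is a variant of Theorems~B and~C of Austin~\cite{Aus18}. The ideas of discarding a few coordinates and then decreasing the dual total correlation are his. We give a proof because we need the explicit dependence on $\lambda$.

\begin{lemma}\label{lem:structure}
Let $A$ be finite, and let $G:A^r\to\R^k$ be such that changing one letter changes each coordinate by at most one. Let $K\ge1$ and $\lambda>0$. Then all but an $e^{-K}$ fraction of $A^r$ is covered by at most $e^{7rK/\lambda}$ sets whose images under $G$ have radius at most $\lambda+2\sqrt r$.
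\end{lemma}
\begin{proof}
If $\lambda\ge r$, one set suffices, so assume $\lambda<r$. We show that every $S\subseteq A^r$ of density at least $e^{-K}$ has a subset of size at least $e^{-4rK/\lambda-2}|S|$ whose image has the required radius. Removing such subsets repeatedly proves the lemma, since the number of removals is at most $e^{K+4rK/\lambda+2}\le e^{7rK/\lambda}$.

Entropies are in nats. For a random word $Y$ with law $\mu$, the dual total correlation is $\DTC(\mu)=H(Y)-\sum_iH(Y_i\mid Y_{-i})$. It is nonnegative by the chain rule.

Let $X$ be uniform on $S$, and put $D(I)=|I|\ln|A|-H(X_I)\ge0$ for $I\subseteq[r]$. Start from $I=[r]$, where $D(I)\le K$. While some $i\in I$ has $D(I)-D(I\setminus\{i\})>K/\lambda$, delete it. At most $\lambda$ indices are deleted. At the end, $H(X_i\mid X_{I\setminus\{i\}})\ge\ln|A|-K/\lambda$ for all $i\in I$. So the law $\mu_0$ of $X_I$ has $\DTC(\mu_0)\le rK/\lambda$.

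Among laws on the support of $\mu_0$, let $\mu$ minimize the continuous function
\[
\Phi(\mu)=\KL(\mu\|\mu_0)+2\,\DTC(\mu).
\]
Comparison with $\mu_0$ gives $\KL(\mu\|\mu_0)\le2rK/\lambda$. Let $Y\sim\mu$, let $\zeta$ be any bit jointly distributed with $Y$, and let $\mu_\zeta$ be the conditional law of $Y$. By minimality,
\begin{equation}\label{eq:min}
0\le\E\,\Phi(\mu_\zeta)-\Phi(\mu)=I(Y;\zeta)-2\Big(I(Y;\zeta)-\sum_iI(Y_i;\zeta\mid Y_{-i})\Big).
\end{equation}
Given a positive function $f$, take $\Pr[\zeta=1\mid Y]=\tau f(Y)$ and let $\tau\to0$. Then $I(Y;\zeta)=\tau\,\Ent(f)+O(\tau^2)$, where $\Ent(f)=\E f\ln f-\E f\ln\E f$. The same expansion holds conditionally on $Y_{-i}$. So~\eqref{eq:min} yields
\[
\Ent(f)\le2\sum_i\E\,\Ent(f\mid Y_{-i}).
\]

Define $G'$ on $A^I$ by filling the deleted positions with a fixed letter and applying $G$. Let $Z$ be one coordinate of $G'(Y)-\E G'(Y)$. Given $Y_{-i}$, it ranges over an interval of length at most one. The entropy form of Hoeffding's lemma gives $\Ent(e^{\xi Z}\mid Y_{-i})\le\frac{\xi^2}8\E[e^{\xi Z}\mid Y_{-i}]$, and hence $\Ent(e^{\xi Z})\le\frac{r\xi^2}4\E e^{\xi Z}$. By Herbst's argument, $\E e^{\xi Z}\le e^{r\xi^2/4}$ for all real $\xi$. It follows that $\Pr[|Z|>u]\le2e^{-u^2/r}$ and $\E Z^4\le4r^2$.

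Average over the $k$ coordinates and apply Markov's inequality. This gives a set $E\subseteq A^I$ with $\mu(E)\ge1/2$ such that $G'(E)$ has radius at most $2\sqrt r$. By data processing, $\KL(\mu\|\mu_0)\ge\frac12\ln(1/\mu_0(E))-\ln2$, so $\mu_0(E)\ge e^{-4rK/\lambda-2}$. Since $\|G(x)-G'(x_I)\|_\infty\le\lambda$, the set $\{x\in S:x_I\in E\}$ is as required.
\end{proof}

We now transfer this to balls of databases. Write $\ln_+u=\max\{\ln u,0\}$, and set
\[
\gamma_r=10+\ln_+(w/r),\qquad a_r=112\,r\gamma_r/\eps+4\sqrt r.
\]

\begin{claim}\label{clm:ball}
Let $\eps\ge28$ and $r\ge1$. Then $|B(x,r)|\le e^{(\eps+\gamma_r)r}$. All but $e^{(\eps-7)r}$ points of $B(x,r)$ are covered by at most $e^{\eps r/4}$ subsets whose images under $F$ have radius at most $a_r$.
\end{claim}
\begin{proof}
Cover $[d]$ by $r$ possibly overlapping sets of size $q=\lceil d/r\rceil$. A point of the ball is $x$ plus at most $r$ signed unit vectors. Label each vector by a set containing its coordinate, pad the list to length $r$ with zero vectors labeled $0$, and sort by label. There are at most $\binom{2r}r\le4^r$ label sequences.

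Each label sequence defines a map $[2q]^r\to B(x,r)$, in which a letter selects a signed unit vector from the labeled set, or is ignored if the label is $0$. The images of these maps cover the ball. Changing one letter moves the image by at most $2$. Moreover,
\[
4^r(2q)^r\le\big(16e^\eps\max\{1,w/r\}\big)^r\le e^{(\eps+\gamma_r-7)r},
\]
which bounds the size of the ball.

Apply Lemma~\ref{lem:structure} to the composition of each map with $F/2$, taking $K=r\gamma_r$ and $\lambda=56K/\eps$. At most $e^{-K}4^r(2q)^r\le e^{(\eps-7)r}$ points are left uncovered. The number of sets is at most $4^re^{\eps r/8}\le e^{\eps r/4}$, and their images have radius at most $2(\lambda+2\sqrt r)=a_r$.
\end{proof}

\subsection{Correctness of the mechanism}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $g=\ln(ew/h)\ge1$. If $\eps<28$ or $g>\eps$, then $U\ge h/28$ and the standard bound suffices. So assume $\eps\ge28$ and $g\le\eps$. Then $U=\sqrt h+hg/\eps$. Take $R=C_1U$ for a large constant $C_1\ge1$.

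It is enough to show that $\ln W(T)\le\eps r/2$ for the image $T$ of each set in Claim~\ref{clm:ball}. Indeed, then
\[
W(F(B(x,r)))\le e^{(\eps-7)r}+e^{3\eps r/4}\le e^{(\eps-6)r},
\]
and Lemma~\ref{lem:env} applies.

Put $\theta=r/h$ and $s=\ln_+(1/\theta)\le\ln h$. Note that $\eps r=k\theta$. We have $\gamma_r\le9+g+s\le10g(1+s)$, so
\[
a_r\le1120\,\theta(1+s)\,hg/\eps+4\sqrt{\theta h}.
\]
If $\theta\ge1$, this is at most $1120\,\theta R$. The first bound of Lemma~\ref{lem:noise} then gives $\ln W(T)\le k\ln(5e(1+1120\theta))$. This is at most $k\theta/2$ for all $\theta\ge\theta_0$, where $\theta_0\ge1$ is an absolute constant independent of $C_1$.

For $\theta<\theta_0$, take $\alpha=4(\eps+\gamma_r)/\eps\le12(1+s/\eps)$, so that $(\ln|T|)/\alpha\le k\theta/4$. We have
\[
\frac{\alpha^3a_r^2}{\theta}\le C\theta(1+s)^5\Big(\frac{hg}\eps\Big)^2+C\Big(1+\frac{\ln h}\eps\Big)^3h\le CU^2.
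\]
Here we used that $\theta(1+s)^5$ is bounded on $(0,\theta_0)$ and that $h\ln^3h/\eps^3\le Ch^2/\eps^2$. For $C_1$ large, it follows that $a_r\le R$ and that the last term in the second bound of Lemma~\ref{lem:noise} is at most $k\theta/4$. Hence $\ln W(T)\le k\theta/2$ in this case too.
\end{proof}

\section{Hamming codes, matchings and hardness of answering $d$ queries}\label{sec:many}
For $w\ge\eps^2$ and $n\ge w$, the last two sections show that about $\eps w$ queries need noise $\Theta(w/\eps)$. We now show that $d$ queries need almost $\eps$ times as much.

\begin{theorem}\label{thm:many}
If $\eps\ge1$, $n,k\ge d$ and $w\ge\max\{\eps^2,80\}$, then $\Err\ge cw/\ln^3(2\eps)$.
\end{theorem}

Here $h=w$, so Theorem~\ref{thm:pack} covers bounded $\eps$. We assume from now on that $\eps$ exceeds a large constant. Set
\[
m=\lceil\eps/\ln2\rceil+5,\qquad r=\lfloor d/2^m\rfloor,\qquad L=\log_2m,\qquad V=\F_2^m.
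\]
Then $2^m\ge32e^\eps$ and $r\ge w/128\ge cm^2$. We use the part $[r]\times V$ of the universe and only $0/1$ histograms. Thus a database is a tuple $X=(S_1,\dots,S_r)$ of subsets of $V$, and its size is at most $d\le n$.

\subsection{The databases}
For column vectors over $\F_2$ write $u\wedge v=uv^T+vu^T$, and let $|u|$ be the Hamming weight. For $S\subseteq V$ define
\[
s(S)=\sum_{u\in S}u,\qquad Q(S)=\sum_{u\in S}uu^T+s(S)s(S)^T.
\]
The matrix $Q(S)$ is alternating, that is, symmetric with zero diagonal. Expanding the definition gives
\begin{equation}\label{eq:toggle}
Q(S\triangle\{u\})=Q(S)+s(S)\wedge u.
\end{equation}

Let $e_1,\dots,e_m$ be the unit vectors of $V$. For $b\in[m]$, the \emph{$b$-center} of $X$ is obtained by toggling the element $s(S_i)+e_b$ in each $S_i$. It is at distance $r$ from $X$, and each of its sets has sum $e_b$. This is decoding to a coset of the Hamming code.

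The databases with a given $b$-center are exactly those obtained from it by toggling one element $u_i\in V$ in each set. If $X$ and $X'$ arise from $(u_i)$ and $(u_i')$, then by~\eqref{eq:toggle},
\begin{equation}\label{eq:star}
Q(S_i)+Q(S_i')=e_b\wedge v_i,\qquad\text{where } v_i=u_i+u_i'.
\end{equation}

We will observe $Q$ through sparse random parities at several scales, of the kind used to estimate Hamming distance in~\cite{KOR00}. Let $J=\lfloor\log_2(m/8)\rfloor$, and for $j\in[J]$ let $t_j=\lceil600\cdot2^j\ln(m/2^j)\rceil$. Then
\begin{equation}\label{eq:t}
t_j\le Cm,\qquad t_j/2^j\le CL,\qquad t_j^2/2^j\le Cm.
\end{equation}
For $j<J$, call $u\in V$ \emph{$j$-sized} if $2^{j-1}\le|u|\le2^j$. Call it \emph{$J$-sized} if $|u|\ge2^{J-1}$. The next two claims are proved in Appendix~\ref{app:codes}.

\begin{claim}\label{clm:sketch}
For each $j\in[J]$ there is a matrix $P_j\in\F_2^{t_j\times m}$ with at most $2mt_j/2^j$ ones such that $|P_ju|>t_j/5$ for every $j$-sized $u$.
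\end{claim}

For a tuple $D=(D_1,\dots,D_r)$ of alternating $t\times t$ matrices and a pair $p=\{a,a'\}\subseteq[t]$, let $D[p]\in\F_2^r$ list the $(a,a')$ entries of the $D_i$. The \emph{graph of $D$} has vertex set $[t]$, and its edges are the pairs with $D[p]\ne0$.

\begin{claim}\label{clm:codes}
Let $t\le m^2$ and $16L\le\ell\le r\le m^2\ell$. There are linear codes $\mathcal C_p\subseteq\F_2^r$ of codimension at most $\ell$, one for each pair $p\subseteq[t]$, with the following property. If $D[p]\in\mathcal C_p$ for all $p$ and the graph of $D$ has a matching of size $\nu$, then $\sum_i\operatorname{rank}D_i\ge\nu\ell/(680L)$.
\end{claim}

Let $\ell_j=\lfloor2^jr/(8Jt_j^2)\rfloor$. By~\eqref{eq:t} and $r\ge cm^2$, we have $\ell_j\ge cr/(mL)$. So for large $m$, Claim~\ref{clm:codes} applies with $t=t_j$ and $\ell=\ell_j$. Call the resulting codes $\mathcal C_{j,p}$. Put $Z_j(X)=(P_jQ(S_i)P_j^T)_{i\in[r]}$, and define our set of databases by
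\[
\mathcal L=\{X:\ Z_j(X)[p]\in\mathcal C_{j,p}\text{ for all }j\text{ and }p\}.
\]
It contains the empty database. For each $b$, partition $\mathcal L$ into \emph{$b$-classes} according to the $b$-center. Call $b$ \emph{cheap} if $\sum_j|P_je_b|\,t_j\ell_j\le r$.

\begin{claim}\label{clm:cheap}
At least $3m/4$ indices $b$ are cheap. If $b$ is cheap, every $b$-class has at least $2^{(m-1)r}$ members.
\end{claim}
\begin{proof}
The average over $b$ of the sum above is at most $\sum_j2t_j^2\ell_j/2^j\le r/4$. Markov's inequality gives the first statement.

Fix $X\in\mathcal L$. The databases $X'$ with the same $b$-center correspond to the vectors $v\in V^r$. By~\eqref{eq:star}, $X'\in\mathcal L$ exactly when the tuple $(P_je_b\wedge P_jv_i)_{i\in[r]}$ satisfies the codes $\mathcal C_{j,p}$ for every $j$. Its entries vanish unless $p$ meets the support of $P_je_b$, which at most $|P_je_b|\,t_j$ pairs do. For cheap $b$ this imposes at most $r$ homogeneous linear equations on $v$.
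\end{proof}

\subsection{The query}
For $X,X'\in\mathcal L$, let $\Gamma_j(X,X')$ be the graph of $Z_j(X)+Z_j(X')$. By~\eqref{eq:toggle}, the $i$th matrix of this tuple has rank at most $2|S_i\triangle S_i'|$. So by Claim~\ref{clm:codes}, with $a_j=\ell_j/(1360L)$,
\begin{equation}\label{eq:lip}
\Gamma_j(X,X')\text{ has a matching of size }\nu\quad\Longrightarrow\quad\|X-X'\|_1\ge a_j\nu.
\end{equation}
Let $\nu_j=\min\{\lfloor t_j/10\rfloor,\lfloor m/(20L)\rfloor\}\ge1$ and $R^*=\min_ja_j\nu_j$. By~\eqref{eq:t},
\begin{equation}\label{eq:R}
R^*\ge\frac{cr}{JL}\min_j\min\Big\{\frac{2^j}{t_j},\frac{2^jm}{t_j^2L}\Big\}\ge\frac{cr}{L^3}\ge\frac{cw}{\ln^3(2\eps)}.
\end{equation}

\begin{claim}\label{clm:query}
There is a query $F$ of arity $k$ with the following property. If $X,X'\in\mathcal L$ and $\|F(X)-F(X')\|_\infty<R^*$, then every $\Gamma_j(X,X')$ has a vertex cover of size at most $t_j/5$.
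\end{claim}
\begin{proof}
Fix $j$ and a matching $\mu$ of size $\nu=\nu_j$ on $[t_j]$. Choose independent uniformly random functions $\sigma_p:\F_2^r\to\{0,1\}$, and consider
\[
f(X)=a_j\sum_{p\in\mu}\sigma_p\big(Z_j(X)[p]\big).
\]
By~\eqref{eq:lip}, $f$ is always $1$-Lipschitz on $\mathcal L$. If $\mu\subseteq\Gamma_j(X,X')$, then $f(X)-f(X')=a_j\nu$ with probability $4^{-\nu}$. This event depends on $X$ and $X'$ only through $2\nu$ words of $\F_2^r$. Take $N=2r\nu4^\nu$ independent copies of $f$. Since $2^{2r\nu}(1-4^{-\nu})^N<1$, they can be fixed so that every such pair $X,X'$ is separated by $a_j\nu\ge R^*$ by some copy.

Let $F$ consist of these functions for all $j$ and $\mu$. Each $j$ has at most $t_j^{2\nu_j}\le2^{m/5}$ matchings. The number of coordinates is therefore at most $J\cdot2^{m/5}\cdot2rm2^{m/10}\le r2^m\le k$, and we pad with zeros.

If $\|F(X)-F(X')\|_\infty<R^*$, then $\Gamma_j(X,X')$ has no matching of size $\nu_j$. The endpoints of a maximal matching form the required cover.
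\end{proof}

\subsection{The attack}
Let $B=(B_1,\dots,B_J)$ with $B_j\subseteq[t_j]$ and $|B_j|\le t_j/5$. Call $(b,B)$ \emph{good} if $b$ is cheap and, for every $j$, the vector $P_je_b$ has a one outside $B_j$.

\begin{claim}\label{clm:list}
For every such $B$ there is a $b$ with $(b,B)$ good. If $(b,B)$ is good and $\hat X\in\mathcal L$, then each $b$-class has at most $2^r$ members $X$ such that $B_j$ covers $\Gamma_j(X,\hat X)$ for all $j$.
\end{claim}
\begin{proof}
Fewer than $2^{j-1}$ indices $b$ have $P_je_b$ supported in $B_j$. Otherwise the sum of $2^{j-1}$ of the corresponding unit vectors would contradict Claim~\ref{clm:sketch}. Over all $j$ this excludes fewer than $2^J\le m/8$ indices, so a cheap index remains.

For the second statement, take two such members $X,X'$ of one $b$-class, and let $v_i$ be as in~\eqref{eq:star}. Both $Z_j(X)$ and $Z_j(X')$ agree with $Z_j(\hat X)$ on all pairs disjoint from $B_j$. So $P_je_b\wedge P_jv_i$ vanishes on those pairs. Choose $a\notin B_j$ with $(P_je_b)_a=1$. The pairs containing $a$ show that $P_jv_i=(P_jv_i)_a\,P_je_b$ outside $B_j$. Hence, for every $j$, one of $P_jv_i$ and $P_j(v_i+e_b)$ has weight at most $t_j/5$.

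Suppose $v_i\notin\{0,e_b\}$. Then the weights of $v_i$ and $v_i+e_b$ are consecutive positive integers, so both vectors are $j$-sized for a common $j$. This contradicts Claim~\ref{clm:sketch}. Thus $v\in\{0,e_b\}^r$, which leaves at most $2^r$ choices of $X'$ given $X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Suppose an $\eps$-differentially private mechanism $M$ answers the query of Claim~\ref{clm:query} with noise below $R^*/2$. Draw $X$ uniformly from $\mathcal L$, and let $\hat X\in\mathcal L$ minimize $\|F(\hat X)-M(X)\|_\infty$. With probability at least $0.99$ we have $\|F(X)-F(\hat X)\|_\infty<R^*$. In that case, by Claims~\ref{clm:query} and~\ref{clm:list}, there is a good pair $(b,B)$ such that $B_j$ covers $\Gamma_j(X,\hat X)$ for all $j$.

Now fix a good pair, and condition on the $b$-center of $X$. Then $X$ is uniform on a class of at least $2^{(m-1)r}$ databases, all at distance $r$ from that center. By Claim~\ref{clm:list}, the covering event places $X$ in a list of size at most $2^r$ determined by $M(X)$. By Claim~\ref{clm:guess}, its probability is at most
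\[
2^re^{\eps r}/2^{(m-1)r}\le8^{-r}.
\]
There are at most $m2^{\sum_jt_j}\le2^r$ good pairs, because $\sum_jt_j\le CmL$ and $r\ge cm^2$. A union bound gives $0.99\le4^{-r}$, which is false. So $\Err\ge R^*/2$, and~\eqref{eq:R} completes the proof.
\end{proof}

\appendix
\section{Construction of the sparse matrices and the codes}\label{app:codes}
\begin{proof}[Proof of Claim~\ref{clm:sketch}]
Let each entry of $P_j$ be one with probability $2^{-j}$, independently. If $u$ is $j$-sized, the coordinates of $P_ju$ are independent, and each is one with probability
\[
\tfrac12\big(1-(1-2^{1-j})^{|u|}\big)\ge\tfrac12(1-1/e)>0.3.
\]
By Hoeffding's inequality, $\Pr[|P_ju|\le t_j/5]\le e^{-t_j/50}$.

The number of $j$-sized vectors is at most $(em/2^j)^{2^j}$ if $j<J$, and at most $2^m$ if $j=J$. Since $m/16<2^J\le m/8$, it is at most $e^{t_j/100}$ in both cases. So the weight condition fails with probability less than $1/2$. By Markov's inequality, the bound on the number of ones fails with probability at most $1/2$.
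\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:codes}]
Let the $\mathcal C_p$ be the kernels of independent uniform $\ell\times r$ matrices. Call $D$ \emph{admissible} if $D[p]\in\mathcal C_p$ for all $p$. We first show that the codes can be fixed so that every admissible $D$ whose graph has $E\ge1$ edges and maximum degree $\Delta$ satisfies
\begin{equation}\label{eq:rank}
\sum_i\operatorname{rank}D_i>\rho:=\frac{\ell E}{20(\Delta+L)}.
\end{equation}

Fix the graph. Since $1\le\Delta\le E\le t\Delta$, we have $\ell/(40L)\le\rho\le rt$. Hence $ert/\rho\le40eLm^4\le m^5$ for large $m$. A symmetric matrix $A$ is determined by a set $I$ of row indices forming a row basis, together with those rows, because $A_{II}$ is invertible and $A=A_{I\cdot}^TA_{II}^{-1}A_{I\cdot}$. Each row of each $D_i$ has at most $2^\Delta$ possible values. So the number of tuples with this graph and total rank at most $\rho$ is at most
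\[
(ert/\rho)^\rho\,2^{\Delta\rho}\le2^{(5L+\Delta)\rho}\le2^{\ell E/4}.
\]
Each of them is admissible with probability $2^{-\ell E}$. There are at most $t^{2E}\le2^{\ell E/4}$ graphs with $E$ edges. Thus~\eqref{eq:rank} fails with probability at most $\sum_{E\ge1}2^{-\ell E/2}<1$. Fix codes for which it holds.

Now let $D$ be admissible, and let $\mu$ be a matching of size $\nu\ge1$ in its graph. Setting a row and the corresponding column to zero in every $D_i$ preserves admissibility and increases no rank. So we may apply~\eqref{eq:rank} to any induced subgraph that has an edge. We find a suitable one by pruning $\mu$ in rounds, keeping $\nu$ fixed at its initial value.

In each round, consider the subgraph induced by the endpoints of the current matching, and let $E$ be its number of edges. Remove every matching edge with an endpoint of degree above $16LE/\nu$. This removes at most $\nu/(8L)$ matching edges. Let $E'$ be the number of edges induced by the remaining endpoints, and stop if $E'\ge E/2$.

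During the first $\lfloor4L\rfloor$ rounds, at least $\nu/2$ matching edges survive, so $E'\ge1$. Initially $E\le t^2/2\le2^{4L-1}$, so $E$ cannot be halved in all of these rounds. The process therefore stops within them. The final graph has $E'\ge\nu/2$ edges and maximum degree $\Delta\le32LE'/\nu$. Thus $\Delta+L\le34LE'/\nu$, and~\eqref{eq:rank} gives total rank at least $\nu\ell/(680L)$.
\end{proof}

\section{Leakage of the bounded noise distribution}\label{app:noise}
\begin{proof}[Proof of Lemma~\ref{lem:noise}]
By scaling and translation, assume that $R=1$ and that $\sum_it_i^4\le ka^4$ for all $t\in T$.

For the first bound, let $b=1+a$, and let $\pi$ be the probability density $\prod_ie^{-|y_i|/b}/(2b)$. If $p(y-t)>0$, then $\|y\|_1\le k+\|t\|_1\le kb$. Hence $p(y-t)\le(5eb)^k\pi(y)$ for all $y$ and all $t\in T$. Integrating gives $W(T)\le(5eb)^k$.

For the second bound, let $\gamma=a^2\le1$ and $q(u)=\varphi(u)+\gamma e^{-|u|}/2$, so that $\int q=1+\gamma$. For a real $t$, write $\varphi_t(u)=\varphi(u-t)$, $\rho=\varphi_t/q$ and $\tau=|t|\gamma^{-1/4}\ge|t|$. We claim that
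\begin{equation}\label{eq:onedim}
\ln\int\rho^\alpha q\le C\alpha^4(\gamma+t^4/\gamma).
\end{equation}
The function $\varphi^{1/4}$ is $1.26$-Lipschitz, and $q\ge\gamma e^{-1-|t|}/2$ on the support of $\varphi_t$. Therefore
\[
\rho^{1/4}\le1+2\tau e^{\tau/4}\le e^{9\tau/4},
\]
that is, $\rho\le e^{9\tau}$. If $\alpha\tau\ge1$, the left side of~\eqref{eq:onedim} equals $\ln\int\varphi_t\rho^{\alpha-1}\le9\alpha\tau\le9\alpha^4t^4/\gamma$, as claimed.

If $\alpha\tau<1$, then $\rho\le e^{9/\alpha}$, and Taylor's theorem gives $\rho^\alpha\le1+\alpha(\rho-1)+e^9\alpha^2(\rho-1)^2$. The first two terms integrate against $q$ to $1+\gamma-\alpha\gamma\le1$. Also $\int(q-\varphi)^2/q\le\gamma$. Hence
\[
\int\rho^\alpha q\le1+2e^9\alpha^2\Big(\gamma+\int\frac{(\varphi_t-\varphi)^2}q\Big).
\]
In this case $t^4\le\gamma\le1$, so $\varphi_t-\varphi$ vanishes outside $[-2,2]$. On that interval,
\[
|\varphi_t-\varphi|\le C|t|(\varphi^{3/4}+|t|^3)\le C|t|\,q^{3/4}.
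\]
The last integral is thus at most $Ct^2\int_{-2}^2q^{1/2}\le Ct^2\le C(\gamma+t^4/\gamma)$. This proves~\eqref{eq:onedim}.

Finally, let $\pi$ now be the probability density $\prod_iq(y_i)/(1+\gamma)$. For $t\in T$, summing~\eqref{eq:onedim} over the coordinates gives
\[
\ln\int p(y-t)^\alpha\pi(y)^{1-\alpha}\,dy\le k\alpha\gamma+C\alpha^4\Big(k\gamma+\sum_it_i^4/\gamma\Big)\le C\alpha^4ka^2.
\]
By Jensen's inequality for $\pi$,
\[
W(T)^\alpha\le\sum_{t\in T}\int p(y-t)^\alpha\pi(y)^{1-\alpha}\,dy\le|T|\,e^{C\alpha^4ka^2}.
\]
Taking logarithms and dividing by $\alpha$ finishes the proof.
\end{proof}
\end{document}
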